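# A Lower Bound for Facet Generating Procedures for the Stable Set Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the strength of procedures that lift an inequality along a chain of faces of the stable set polytope, one dimension at a time, keeping it facet-defining. For every $\varepsilon>0$ there is $\delta>0$ such that, for all large $n$, the facets obtained in this way leave an integrality gap of at least $n^{1-\varepsilon}$ on some $n$-vertex graph, provided that the initial inequality and those defining the faces each have at most $n^\delta$ slack values. This covers every combination of vertex lifting and the procedure of Xavier and Campêlo that starts from such an inequality. If substitution and simultaneous lifting are also allowed, a smaller polynomial gap remains, provided that the numbers of slack values and of dimensions lifted at once are bounded by constants.

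*Keywords:* stable set polytope, lifting, facets, integrality gap

## 1 Introduction

For a graph $G=(V,E)$ on $n$ vertices, let $\mathrm{STAB}(G)$ denote the convex hull of its stable sets, which we identify with their incidence vectors. Let $\alpha(G)$ and $\omega(G)$ be the largest sizes of a stable set and of a clique. The *integrality gap* of a family of valid inequalities is

$$\frac{1}{\alpha(G)}\max\Big\{\sum_{v\in V}x_v : x\ge 0 \text{ satisfies every inequality of the family}\Big\}.$$

Many facets of $\mathrm{STAB}(G)$ can be built from facets of smaller graphs. Vertex lifting [10,9] was followed by the subdivision of edges [12] and stars [2], and by the replacement of vertices with stars [3]. Xavier and Campêlo [13] generalized the last three operations. They identify the polytope of a smaller graph with a face of $\mathrm{STAB}(G)$ and lift its facets along a chain of faces. Corrêa et al. [5] developed this idea into a separation routine.

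Large gaps are known for the theta function [7], but bounds for tractable relaxations say little about these procedures, whose coefficients come from solving stable set problems exactly. Indeed, graphs obtained from cliques by stretching vertices already attain the largest possible rank for the semidefinite Lovász–Schrijver operator [1]. We know of no earlier bound on the gap left by lifting along general chains of faces.

In this paper, we show that this gap can be $n^{1-\varepsilon}$, against a trivial upper bound of $n$ (Theorem 3.5). The chain may have any length, and its faces need not come from cliques or be stable set polytopes. Each step must raise the dimension by one and preserve the facet property. We also bound by $n^\delta$ a parameter of the inequalities used, called their height, which is less than their number of slack values. We then allow Chvátal's substitution [4] and simultaneous lifting [14] of a bounded number of dimensions. For bounded heights, a polynomial gap with a smaller exponent remains (Theorem 4.5).

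Our graphs are lexicographic powers, a familiar way of amplifying gaps (see [8] for the clique relaxation). The main new fact is that sequential lifting cannot produce a facet that is complicated on two disjoint modules.

## 2 Preliminaries

The lifting step of [13] is the following.

**Theorem 2.1 ([13])** *Let $P=\mathrm{conv}(X)$ with $X$ finite. Suppose that $cx\le d$ defines a facet $F$ of $P$ and that $\pi x\le\pi^*$ defines a facet of $F$. Then $\pi x+\lambda(cx-d)\le\pi^*$ defines a facet of $P$, where $\lambda=\max\{(\pi^*-\pi x)/(cx-d): x\in X,\ cx<d\}$.*

Let $F$ be a face of $\mathrm{STAB}(G)$. The *height* on $F$ of an affine function is the largest $h$ such that it takes $h+1$ distinct values on some chain $S_0\subset\dots\subset S_h$ of stable sets in $F$. The height of $cx\le d$ is that of its slack $d-cx$. It is less than the number of slack values at the vertices of $F$. It is also at most $\dim F$, because chains are affinely independent.

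Let $s\ge1$ be an integer. An inequality is *$s$-liftable* if there are faces $F_1\subset\dots\subset F_r=\mathrm{STAB}(G)$ such that:

1. the inequality is facet-defining for every $F_i$;
2. it has height at most $s$ on $F_1$;
3. for $i<r$, $F_i$ is a facet of $F_{i+1}$, defined by an inequality of height at most $s$ on $F_{i+1}$.

Consider a facet-defining inequality that has integer coefficients and right-hand side at most $s$, or that has at most $s+1$ slack values, or whose graph has at most $s$ vertices. Apply to it any sequence of vertex liftings and of the procedure in [13, Theorem 3.4]. The result is $s$-liftable. Indeed, each operation maps the current polytope isomorphically onto a face of the next one, and then applies Theorem 2.1 with inequalities that have two slack values. These chains can be concatenated, since affine isomorphisms preserve dimensions and slack values. Condition 1 holds because lifting does not change an inequality on the smaller face.

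We will use the following fact repeatedly: if $R$ is a face of codimension $j$ in a polytope $F$, then the affine functions on $F$ that vanish on $R$ form a space of dimension $j$.

From now on, $ax\le b$ defines a facet of $\mathrm{STAB}(G)$ other than a nonnegativity facet, so that $b>0$ and $0\le a_v\le b$. Write $f(x)=b-ax$ and $a(S)=\sum_{v\in S}a_v$. The *support* is $\{v:a_v>0\}$. A *root* is a stable set $S$ with $a(S)=b$. The roots span $\mathbb R^V$. For $M\subseteq V$, let $\beta(M)$ be the maximum of $a(Z)$ over the stable sets $Z\subseteq M$.

A *module* is a nonempty set $M\subseteq V$ such that each vertex outside $M$ is adjacent to all of $M$ or to none of it. A stable set $S$ *admits* $M$ if no vertex of $S\setminus M$ has a neighbor in $M$. Every stable set that meets $M$ admits it, and every root $S$ that admits $M$ satisfies $a(S\cap M)=\beta(M)$.

We say that $M$ is *open* in a face $F$ if some root $S\in F$ admits $M$ and has $S\setminus M\in F$. Every module is open in $\mathrm{STAB}(G)$. Let $M_F$ be the set of vertices of $M$ that belong to some stable set in $F$.

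**Lemma 2.2** *Let $M$ be a module, $F$ a face, and $S\in F$ a stable set that admits $M$.*

*(i) If $S'\in F$ admits $M$, then $(S\setminus M)\cup(S'\cap M)\in F$.*

*(ii) If $M$ is open in $F$, then $(S\setminus M)\cup Z\in F$ for every stable set $Z\subseteq M_F$.*

**Proof.** Exchanging the parts of $S$ and $S'$ inside $M$ gives two stable sets with the same vector sum as $S$ and $S'$. As $F$ is a face, both lie in $F$. This proves (i).

If $M$ is open, (i) gives $O:=S\setminus M\in F$. Let $F$ be the set of maximizers of $wx$ over $\mathrm{STAB}(G)$. For $v\in M$ the set $O\cup\{v\}$ is stable, so $w_v\le0$. If $v\in M$ belongs to $S'\in F$, then $O\cup(S'\cap M)\in F$ by (i). Hence $w(S'\cap M)=0$ and $w_v=0$. Thus $w$ vanishes on $M_F$, which proves (ii). □

To *substitute* a graph for a vertex $u$ is to replace $u$ with that graph, joining all its vertices to the neighbors of $u$. Let $H$ have $m$ vertices. Its lexicographic power $H^0$ is a single vertex, and $H^t$ is obtained by substituting a copy of $H^{t-1}$ for each vertex of $H$. The vertex set of $H^t$ is the *block* of level $t$. The $m$ copies are its *children*, which are blocks of level $t-1$, and so on. All blocks are modules. The graph $H^t$ has $m^t$ vertices, with $\alpha(H^t)=\alpha(H)^t$ and $\omega(H^t)=\omega(H)^t$.

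## 3 The lower bound

Suppose that $ax\le b$ is $s$-liftable through $F_1,\dots,F_r$, where $s\ge2$. Call a module $B$ *mixed* if some $v\in B$ has $0<a_v<\beta(B)$. If $B$ is not mixed, then its support vertices all have weight $\beta(B)$, so they form a clique. The next two lemmas show that an open module retains a support vertex of each mixed module inside it.

**Lemma 3.1** *If $M$ is open in $F_i$, then every $v\in M_{F_i}$ with $a_v>0$ belongs to a root in $F_i$.*

**Proof.** Otherwise $x_v$ vanishes on the facet of $F_i$ defined by $ax\le b$, but not on $F_i$. It is then a nonzero multiple of $f$ on $F_i$. Take a root $S\in F_i$ that admits $M$. At the point $S\setminus M\in F_i$ we have $x_v=0$ and $f=\beta(M)>0$, a contradiction. □

**Lemma 3.2** *If $M$ is open in $F_i,\dots,F_r$, then $\{v\in M_{F_i}:a_v>0\}$ meets every mixed module $B\subseteq M$.*

**Proof.** We prove, for $j=r,\dots,i$, that $B\cap M_{F_j}$ contains a vertex $v$ with $0<a_v<\beta(B)$. For $j=r$ this holds because $B$ is mixed.

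Suppose that $v$ is such a vertex for some $j>i$. By Lemma 3.1, it belongs to a root $S\in F_j$. Since $a(S\cap B)=\beta(B)$, a second vertex $v'\in S\cap B$ has $0<a_{v'}<\beta(B)$. By Lemma 2.2(ii), the functions $x_v$ and $x_{v'}$ are linearly independent on $F_j$. They cannot both vanish on its facet $F_{j-1}$, so $v$ or $v'$ is in $M_{F_{j-1}}$. □

Call a module $M$ *deep* if every set $U\subseteq M$ that meets all the mixed modules contained in $M$ includes a stable set of size $s+1$.

**Lemma 3.3** *No two deep modules are disjoint.*

**Proof.** Suppose that $M$ and $M'$ are disjoint and deep. Let $i$ be the smallest index such that both are open in $F_i,\dots,F_r$. By Lemma 3.2, there are stable sets $Z\subseteq M_{F_i}$ and $Z'\subseteq M'_{F_i}$ of size $s+1$ inside the support. Lemma 2.2(ii) gives a chain in $F_i$ along which the vertices of $Z$ are added one at a time, and likewise for $Z'$. Therefore:

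$(*)$ An inequality whose coefficients are positive on all of $Z$, or on all of $Z'$, has height greater than $s$ on $F_i$.

This applies to $ax\le b$, so $i>1$. We may assume that $M$ is not open in $F_{i-1}$. Let $cx\le d$ be an inequality of height at most $s$ that defines $F_{i-1}$ in $F_i$, and put $g(x)=d-cx$. The face $R=\{x\in F_{i-1}:f(x)=0\}$ has codimension two in $F_i$. The affine functions on $F_i$ that vanish on $R$ are thus spanned by $f$ and $g$.

The functions $x_v$, for $v\in Z$, are linearly independent on $F_i$. There are at least three of them, so they do not all vanish on $R$. Hence some root $S\in F_{i-1}$ meets $Z$. The set $O=S\setminus M$ lies in $F_i$, but not in $F_{i-1}$, where $M$ is not open. Put

$$\beta=f(O)=\beta(M)>0,\qquad \gamma=g(O)>0.$$

Let $S'$ be any root in $F_{i-1}$. If $S'$ does not admit $M$, then $S'\cap M=\emptyset$. If it does, then $a(S'\cap M)=\beta$. In that case also $O\cup(S'\cap M)\in F_{i-1}$ by Lemma 2.2(i), so $c(S'\cap M)=\gamma$. The left-hand side below therefore vanishes on $R$, and there are $\lambda,\mu$ such that

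$$\sum_{v\in M}(\gamma a_v-\beta c_v)\,x_v=\lambda f(x)+\mu g(x)\qquad\text{for all }x\in F_i .$$

Evaluating at $O$ gives $\lambda\beta+\mu\gamma=0$. For each $v\in Z\cup Z'$, the face $F_i$ contains two points that differ only in coordinate $v$. Comparing them gives

$$\gamma a_v-\beta c_v=-\lambda a_v-\mu c_v\quad(v\in Z),\qquad\qquad 0=-\lambda a_v-\mu c_v\quad(v\in Z').$$

If $\mu=0$, then $\lambda=0$ and $c_v=\gamma a_v/\beta>0$ on $Z$. If $\mu\neq0$, then $c_v=-\lambda a_v/\mu=\gamma a_v/\beta>0$ on $Z'$. In both cases, $(*)$ contradicts the choice of $cx\le d$. □

In a lexicographic power, the deep blocks are therefore nested. This forces the support to be small.

**Lemma 3.4** *Let $G=H^t$, where $H$ has $m$ vertices and clique number $\omega$. The support of $ax\le b$ has at most $m^{2+\log_2 s}(2\omega)^t$ vertices.*

**Proof.** Let $B$ be a block of level $j$, and let $\ell\ge0$ be an integer. Suppose that $U\subseteq B$ meets all the mixed modules contained in $B$ and includes no stable set of size $2^\ell$. We claim that $B$ has at most $m^\ell(2\omega)^j$ support vertices.

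We use induction on $j$, the case $j=0$ being clear. If $\ell=0$, then $U=\emptyset$. So $B$ is not mixed, and its support vertices form a clique, of size at most $\omega^j$. If $\ell\geq1$, consider the children of $B$ in which $U$ includes a stable set of size $2^{\ell-1}$. They are pairwise completely joined, so there are at most $\omega$ of them. Apply the inductive hypothesis with $\ell$ to these children and with $\ell-1$ to the others. The number of support vertices in $B$ is at most

$$\omega\, m^\ell(2\omega)^{j-1}+m\cdot m^{\ell-1}(2\omega)^{j-1}\le m^\ell(2\omega)^j,$$

which proves the claim.

Now let $\ell=\lfloor\log_2s\rfloor+1$. The claim applies to every block that is not deep. Let $D_j$ be the largest number of support vertices in a block of level $j$. By Lemma 3.3, each block has at most one deep child, so $D_j\le D_{j-1}+m^{\ell+1}(2\omega)^{j-1}$. As $D_0\le1$, induction gives $D_t\le m^{\ell+1}(2\omega)^t$. □

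We can now take $H$ to be a Ramsey graph.

**Theorem 3.5** *For every $\varepsilon>0$ there is $\delta>0$ with the following property. For all sufficiently large $n$ and $s=\lfloor n^\delta\rfloor$, there is an $n$-vertex graph $G$ with $\alpha(G)\le n^{\varepsilon/2}$ in which every $s$-liftable inequality has at most $n^{\varepsilon/2}$ nonzero coefficients. The $s$-liftable inequalities of $G$ have integrality gap at least $n^{1-\varepsilon}$.*

**Proof.** Choose an integer $h\ge2$ with $\log_2(4h)/h\le\varepsilon/6$, and put $\delta=\varepsilon/(6h)$. By Erdős [6], there is a graph $H$ on $m=2^h$ vertices with $\alpha(H),\omega(H)\le2h$. Let $t=\lceil\log_mn\rceil$, and let $G$ be any induced subgraph of $H^t$ with $n$ vertices. Then $\alpha(G)\le(4h)^t\le4h\,n^{\varepsilon/6}$.

Vertex lifting extends each $s$-liftable inequality of $G$ to one of $H^t$ without changing its coefficients on $G$. Nonnegativity inequalities have one nonzero coefficient. By Lemma 3.4, the others have at most

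$$m^2s^h(4h)^t\le4h\,m^2\,n^{\varepsilon/3}.$$

For large $n$, this number and $\alpha(G)$ are both at most $n^{\varepsilon/2}$. Since $a_v\le b$, the point with all coordinates equal to $n^{-\varepsilon/2}$ satisfies every $s$-liftable inequality. Its coordinates sum to $n^{1-\varepsilon/2}\ge n^{1-\varepsilon}\alpha(G)$. □

A polynomial bound on the height is necessary. In any graph, each facet of an induced subgraph with at most $s$ vertices lifts to an $s$-liftable inequality. Splitting $V$ into such subgraphs shows that the gap is at most $\lceil n/s\rceil$. Thus, for $\varepsilon<1$, the theorem cannot hold with $\delta>\varepsilon$.

**Example 3.6** The obstruction behind Lemma 3.3 is already visible when $G$ consists of two completely joined 5-cycles. The facet $\sum_v x_v\le2$ has height two and is a simplex with ten roots. The facets of height one are the nonnegativity and maximal clique facets. Each vertex belongs to two roots, and each maximal clique misses two roots, one in each cycle. None of these facets contains nine roots, so the inequality is not $1$-liftable.

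**Example 3.7** The facet requirements cannot be dropped. Let $I=\{v_1,\dots,v_j\}$ be a maximal stable set. The inequality $\sum_{v\notin I}x_v\le0$ is valid for the face $\{I\}$. Release the equations $x_{v_i}=1$ one at a time, using the formula of Theorem 2.1 without its facet hypotheses, in the spirit of [5]. The formula preserves validity, and by induction each coefficient $\lambda_i$ lies in $[0,\alpha(G)]$. We obtain

$$\sum_{v\notin I}x_v+\sum_i\lambda_ix_{v_i}\le\sum_i\lambda_i\le\alpha(G)^2 .$$

On the graphs of Theorem 3.5, this inequality and the bounds $x_v\le1$ have gap at most $n^{\varepsilon/2}+1$.

## 4 The extended procedure

Facets of lexicographic powers can also be built by substitution [4], so it is natural to add this operation. Fix integers $s,k\ge1$. A facet-defining inequality is *$(s,k)$-derivable* if it is obtained by finitely many applications of the following rules.

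*Lifting.* Let $F_1\subset\dots\subset F_r=\mathrm{STAB}(G)$ be faces. Suppose that, for $i<r$, $F_i$ has codimension at most $k$ in $F_{i+1}$ and is an intersection of faces of $F_{i+1}$ defined by inequalities of height at most $s$ on $F_{i+1}$. An inequality that is facet-defining for every $F_i$ is derivable if it has height at most $s$ on $F_1$. It is also derivable if an affine isomorphism $\mathrm{STAB}(G')\to F_1$ pulls it back to a derivable inequality of some graph $G'$.

*Substitution.* Let $G$ arise by substituting $G_2$ for a vertex $u$ of $G_1$. If $a'x\le1$ is derivable for $G_1$ and $a''x\le1$ is derivable for $G_2$, then $\sum_{v\ne u}a'_vx_v+a'_u\sum_wa''_wx_w\le1$ is derivable for $G$, whenever it is facet-defining.

Put $q=s+k+1$ and $p=3q-1$. Let $H$ be the graph on $\mathbb Z_p$ in which $i$ and $j$ are adjacent when $j-i\in\{q,\dots,2q-1\}$. This antiweb is one of the graphs studied by Trotter [11]. It is connected, triangle-free and $q$-regular, and distinct vertices have distinct neighborhoods.

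The maximal stable sets of $H$ are the *arcs* $A_i=\{i,\dots,i+q-1\}$. Indeed, a stable set containing $0$ lies in $\{-(q-1),\dots,q-1\}$, and its extreme elements, being nonadjacent, differ by less than $q$. As vectors,

$$A_i+A_{i+q}+A_{i+2q}=\mathbf 1+e_i,\qquad \sum_iA_i=q\mathbf 1, \tag{1}$$

so the arcs form a basis of $\mathbb R^p$.

**Lemma 4.1** *Let $g(y)=\gamma-cy$ be nonnegative and of height at most $s$ on $\mathrm{STAB}(H)$. If $g$ vanishes on all but at most $k$ arcs, then $g=0$.*

**Proof.** Put $\kappa=3\gamma-\sum_jc_j$. By (1), $g(A_i)+g(A_{i+q})+g(A_{i+2q})=\kappa-c_i$. Thus $c_i\le\kappa$ for all $i$, with equality for at least $p-3k$ indices. Three arcs cover $\mathbb Z_p$, so some arc contains at least $q-k=s+1$ of these indices. The height bound then forces $\kappa=0$. Hence $c\le0$ and $\sum_jc_j=3\gamma=3g(0)\ge0$. It follows that $c=0$ and $\gamma=0$. □

An *$H$-module* is a module $M$ partitioned into nonempty sets $B_j$, $j\in\mathbb Z_p$, such that distinct parts $B_i,B_j$ are completely joined if $ij\in E(H)$ and have no edges between them otherwise. Each $B_j$ is then a module. We say that $ax\le b$ is *marked*, by $M$, if every $\beta(B_j)$ is positive. In that case, call a face $F$ *intact* if $M$ is open in $F$ and $\beta(B_j\cap M_F)=\beta(B_j)$ for all $j$.

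**Lemma 4.2** *Let $ax\le b$ be marked and facet-defining for each face of a chain as in the lifting rule. Then all faces of the chain are intact.*

**Proof.** Define a linear map $\varphi$ onto $\mathbb R^p$ by $\varphi(x)_j=\sum_{v\in B_j}a_vx_v/\beta(B_j)$. A root that does not admit $M$ is mapped to $0$. If a root $S$ admits $M$, the indices of the parts it meets lie in some arc $A$, and

$$\beta(M)=a(S\cap M)\le\sum_{j\in A}\beta(B_j)\le\beta(M).$$

So $\varphi(S)=A$, and we call $A$ the *type* of $S$. Since the roots span $\mathbb R^V$, every arc is the type of some root. Hence $\sum_{j\in A}\beta(B_j)=\beta(M)$ for every arc $A$. By Lemma 2.2(ii), an intact face contains roots of all types.

The face $F_r$ is intact. Suppose that $F_{i+1}$ is intact. As the arcs form a basis, for each arc $A$ there is a linear function equal to $1$ on the roots of type $A$ and to $0$ on all other roots. These $p$ functions are linearly independent on $F_{i+1}\cap\{f=0\}$, in which $F_i\cap\{f=0\}$ has codimension at most $k$. Therefore all but at most $k$ types occur in $F_i$.

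Each $j$ lies in $q>k$ arcs, so we can choose a root in $F_i$ whose type contains $j$. Let $Z_j$ be its intersection with $B_j$, so that $a(Z_j)=\beta(B_j)$. Let $O$ be the part outside $M$ of one of these roots. For each stable set $J$ of $H$, put

$$\iota(J)=O\cup\bigcup_{j\in J}Z_j .$$

This map is affine and preserves inclusion. By Lemma 2.2(ii), $\iota(J)\in F_{i+1}$. If a root of type $A$ lies in $F_i$, then $\iota(A)\in F_i$, by Lemma 2.2(i) applied to $M$ and then to each $B_j$ with $j\in A$.

Let $g$ be the slack of any of the inequalities of height at most $s$ that define $F_i$ in $F_{i+1}$. Lemma 4.1 applies to $g\circ\iota$ and shows that it vanishes. Thus $\iota(J)\in F_i$ for every $J$. In particular $O\in F_i$, and $F_i$ is intact. □

**Lemma 4.3** *Let $ax\le b$ be marked and facet-defining for an intact face $F$. If $\psi:\mathrm{STAB}(G')\to F$ is an affine isomorphism, then the pullback of $ax\le b$ is marked.*

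**Proof.** Let $S_0=\psi(\emptyset)$. A *piece* is a nonempty set $C\subseteq V$ that induces a connected subgraph and has $S_0\triangle C\in F$. Two stable sets are adjacent vertices of the stable set polytope exactly when their symmetric difference induces a connected subgraph [4]. The vertices of $G'$ therefore correspond to the pieces, and the incidence vectors of the pieces are linearly independent. For a stable set $S\in F$, every component $C$ of $S\triangle S_0$ is a piece, because $S\triangle C$ and $S_0\triangle C$ are stable and have the same sum as $S$ and $S_0$.

Suppose first that $S_0$ does not admit $M$. Take a stable set $O\in F$ that admits $M$ and is disjoint from it. Let $C_0$ be the union of the components of $O\triangle S_0$ that contain a neighbor of $M$. For every nonempty stable $Z\subseteq M_F$, the set $C_0\cup Z$ is a component of $(O\cup Z)\triangle S_0$, hence a piece. Take a stable set $\{u_1,u_2,u_3\}\subseteq M_F$. The pieces for $Z=\{u_1,u_2\},\{u_3\},\{u_1,u_3\},\{u_2\}$ are linearly dependent, a contradiction. So $S_0$ admits $M$.

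Suppose next that $S_0$ meets some $B_j$. Choose $u,u'\in M_F$ in two different parts joined to $B_j$. They are nonadjacent, as $H$ is triangle-free. Let $C$ consist of $u$ and its neighbors in $S_0$, and define $C'$ likewise from $u'$. By Lemma 2.2(ii), the sets $C$, $C'$, $C\cup C'$ and the singletons in $C\cap C'$ are pieces. They are linearly dependent, again a contradiction. So $S_0\cap M=\emptyset$.

It follows that $\{u\}$ is a piece for each $u\in M_F$, and that all other pieces avoid $M$. In $G'$, the piece $\{u\}$ is nonadjacent to another piece $C$ exactly when $(S_0\triangle C)\cup\{u\}$ is stable, since this set lies in the affine hull of $F$. The pieces $\{u\}$, $u\in M_F$, therefore induce a copy of $G[M_F]$ and form a module of $G'$. The pullback gives $\{u\}$ the coefficient $a_u$, so it is marked by this module. □

**Lemma 4.4** *No marked inequality is $(s,k)$-derivable.*

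**Proof.** Take a marked inequality with a shortest derivation. If the last rule is lifting, then $F_1$ is intact by Lemma 4.2, and the inequality has height at least $q>s$ on $F_1$. It must therefore come from a previously derived pullback. That pullback is marked by Lemma 4.3, a contradiction.

Suppose that the last rule is substitution. Let $W$ be the module $V(G_2)$, and put $I=\{j:B_j\cap W\ne\emptyset\}$.

If $|I|\ge2$, then $I$ is a module of $H$. If it were proper, it would have a common neighbor. It would then be stable, and its vertices would have equal neighborhoods. Hence $I=\mathbb Z_p$. Every vertex of $M$ now has both a neighbor and a non-neighbor in $W$, so $M\subseteq W$. The inequality of $G_2$ is therefore marked.

If $I=\{j\}$, then some other part is completely joined to $W$, and some other part has no edges to $W$. As $M$ is a module, $W$ has no vertex outside $M$, so $W\subseteq B_j$. In this case, and also when $I=\emptyset$, shrinking $W$ to $u$ shows that the inequality of $G_1$ is marked. Each case contradicts minimality. □

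**Theorem 4.5** *Let $s,k\ge1$ and $q=s+k+1$. On the graph $H^t$, with $n=(3q-1)^t$ vertices, the $(s,k)$-derivable inequalities have integrality gap at least $n^{\eta}$, where*

$$\eta=\log_{3q-1}\Big(1+\frac1{q(3q-4)}\Big)>0 .$$

**Proof.** Let $ax\le b$ be derivable and not a nonnegativity inequality. Every block $M$ of positive level is an $H$-module whose parts $B_j$ are its children. By Lemma 4.4, some $\beta(B_j)$ is zero. By symmetry, suppose that $\beta(B_0)=0$.

Since $(3q-4)q=p(q-1)-1$, the $3q-4$ consecutive arcs $A_1,A_{1+q},A_{1+2q},\dots$ cover each nonzero element of $\mathbb Z_p$ exactly $q-1$ times. Adding the inequalities $\sum_{j\in A}\beta(B_j)\le\beta(M)$ over these arcs gives

$$\sum_j\beta(B_j)\le\rho\,\beta(M),\qquad\text{where }\rho=\frac{3q-4}{q-1}.$$

By induction on the level, $a(V)\le\rho^t\beta(V)=\rho^tb$. The point with all coordinates equal to $\rho^{-t}$ therefore satisfies every derivable inequality. As $\alpha(H^t)=q^t$, the gap is at least $(p/(q\rho))^t=n^\eta$. □

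**Example 4.6** Let $s=k=1$. Then $H$ is the antiweb on eight vertices, and its facet $\sum_jx_j\le3$ is marked. This facet cannot be obtained from clique inequalities by any combination of vertex lifting, substitution and the procedure of [13, Theorem 3.4]. On $H^t$, all the facets obtainable in this way leave a gap of at least $(16/15)^t\geq n^{1/33}$. We do not know whether a gap of $n^{1-\varepsilon}$ is possible when substitution is allowed.
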